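# The Hidden Dimension of ID-Invariant Triangle Detection in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Unique node identifiers (IDs) let a message-passing Graph Neural Network (GNN) decide which nodes lie in a triangle, and its answer should not depend on the IDs. Bechler-Speicher et al. propose a three-layer network for this task with hidden dimension at least $n$ on $n$-node graphs. We ask how far this can be lowered. We consider real IDs of fixed dimension and piecewise smooth layers, with arbitrary symmetric aggregation and unbounded precision. In this model the optimal hidden dimension is $\Theta(n)$ with two layers, and between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ with three. Constant dimension can be reached with $O(\log n)$ layers, and requires $\Omega(\log n/\log\log n)$. Our networks are *forwarding*: on each piece, every coordinate is a constant or a copy of an input. Forwarding networks need dimension $n^{1/3-o(1)}$ at every depth $o(\log n)$, so logarithmic depth is optimal for them. The lower bounds hold even if invariance is required only almost surely.

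## 1 Introduction

Message-passing GNNs distinguish no more than the 1-WL test (Morris et al., 2019; Xu et al., 2019). In particular, they cannot solve isInTriangle, the task of marking the nodes that lie in a triangle. Random IDs remove this obstacle (Sato et al., 2021; R. Abboud et al., 2021), but the prediction may then vary with the IDs.

Bechler-Speicher et al. (2025) therefore ask for networks whose output is invariant to the IDs, and introduce the ICON regularizer to encourage this. They show that a network invariant in every layer gains nothing from IDs. Their positive result, Theorem 4.4, is a three-layer network for isInTriangle in which only the last layer is invariant. It uses hidden dimension at least $n$, and they leave open whether two layers can go beyond 1-WL.

We study how much hidden dimension this task needs. The difficulty is that two unique IDs can be arbitrarily close. An invariant network must tell one node seen twice from two nodes with almost equal IDs, so no fixed rounding is safe. Storing all neighboring IDs resolves this in two layers, at linear cost. We show that additional layers reduce the cost sharply, and we bound how quickly they can do so.

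**Main Contributions:** All results concern IDs of fixed dimension and the piecewise smooth model of Section 3, which allows rounding, unbounded precision and arbitrary symmetric aggregation.

1. We determine the best hidden dimension for three layers up to a factor $O(\sqrt{\log n})$. It is about $\sqrt n$, whereas two layers need $\Theta(n)$.
2. We give an exactly invariant network of constant hidden dimension and depth $O(\log n)$, with no restriction on degrees. For scalar IDs, three coordinates suffice.
3. We prove that this depth is optimal up to a factor $O(\log\log n)$, and up to a constant factor among forwarding networks.

| Layers | Sufficient dimension | Necessary dimension |
|---|---|---|
| $2$ | $O(n)$ | $\Omega(n)$ |
| $3$ | $O(\sqrt{n\log n})$ | $\Omega(\sqrt n)$ |
| $L\ge3$ | $O(1+2^{-L/14}\sqrt{n\log n})$ | $\Omega(n^{1/(L-1)}/L^2)$ |
| $L\ge3$, forwarding | $O(1+2^{-L/14}\sqrt{n\log n})$ | $2^{-O(L)}n^{1/3}/\log n$ |

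## 2 Related work

### 2.1 Invariance to node identifiers

Besides Bechler-Speicher et al. (2025), the closest work is Soeteman et al. (2026). They prove that invariant sum-aggregation GNNs with arbitrary combination functions express every query determined by a neighborhood of bounded radius. With continuous functions and outputs of strict sign, IDs add no power.

The reason for the latter is that unique IDs on a hexagon can approach the IDs of a triangle repeated twice. Thus no continuous network outputs the correct bit for all unique IDs, and the construction of Bechler-Speicher et al. needs separated IDs or discontinuous features. Arbitrary functions, on the other hand, can store any list of IDs in one coordinate. Our model lies between these extremes. We know of no earlier sublinear construction or tight dimension bound for it.

### 2.2 Width and communication

One real coordinate suffices to simulate 1-WL (Bravo et al., 2024). For finite precision, Loukas (2020) derives width bounds from distributed computing.

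Deterministic triangle detection by broadcast needs $n^{1-o(1)}$ bits per node (Drucker et al., 2014), so our narrow networks necessarily use high precision. Lower bounds with a separate message on each edge are due to A. Abboud et al. (2020), Assadi and Sundaresan (2025), and Danieli and Waizer (2026). The last of these is $\Omega(\log n/\log\log n)$ rounds, on tree-like graphs similar to those in our Theorem 4.1. All these arguments count bits, so they do not bound the number of real coordinates.

### 2.3 Techniques

Rank arguments for smooth messages go back to Abelson (1980) and Luo and Tsitsiklis (1993). Graph covers as a lower-bound tool go back to Angluin (1980), and A. Abboud et al. (2020) compare triangles with hexagons. Our use of Ramsey's theorem on ordered symmetric graphs follows Naor and Stockmeyer (1995) and Göös et al. (2013). The upper bounds borrow hitting sets for large neighborhoods from Aingworth et al. (1999), and the "smaller half" idea from Hopcroft (1971).

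## 3 Narrow GNNs can be invariant to IDs

We first fix the model and state the upper bounds. Full proofs are in Appendix A.

**Preliminaries.** Graphs are finite, simple and undirected, and have no features other than IDs. We write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Node $v$ starts with its ID, $h_v^{(0)}=I_v\in\mathbb R^r$. If its neighbors are $u_1,\dots,u_d$, layer $t$ computes

$$h_v^{(t)}=F_{t,d}\big(h_v^{(t-1)};h_{u_1}^{(t-1)},\dots,h_{u_d}^{(t-1)}\big),$$

where $F_{t,d}$ is defined on all real inputs and is symmetric in its last $d$ arguments. An $L$-layer network has *hidden dimension* $w\ge1$ if $h_v^{(t)}\in\mathbb R^w$ for $1\le t<L$. The network may depend on $n$.

The internal size of a layer is not counted. On graphs with at most $n$ nodes, every layer can be written with sum aggregation, because the monomials of degree at most $n$, summed over the neighbors, determine their multiset. These messages are much longer than $w$, and our upper bounds make no claim about message dimension.

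**Definition 3.1 (Piecewise smooth and forwarding).** A map is *piecewise smooth* if its domain is a union of countably many closed sets, called *pieces*, on each of which it agrees with a $C^1$ map defined on a neighborhood of the piece. It is *forwarding* if, on each piece, every output coordinate is constant or equals a fixed input coordinate. A network has either property if all its maps $F_{t,d}$ do.

Piecewise smooth maps are closed under composition. They include ReLU, sigmoid, sine, softmax, sorting, thresholds and rounding. A forwarding layer may use complicated tests to select its piece.

Fix a nonempty open set $\Omega\subseteq\mathbb R^r$.

**Definition 3.2 (Exact and weak solutions).** A network is an *exact solution for size $n$* if, on all graphs with at most $n$ nodes and for all unique IDs, $h_v^{(L)}$ is $1$ when $v$ lies in a triangle and $0$ otherwise.

It is a *weak solution for size $n$* if two conditions hold. On each such graph, every $h_v^{(L)}$ equals a constant for almost all $I\in\Omega^V$. Across these graphs, a node in a triangle never has the same constant as a node in no triangle.

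An exact solution is ID-invariant and is also a weak solution. Our upper bounds give exact solutions, and our lower bounds exclude weak ones.

Two layers suffice by the standard distributed algorithm. Each node stores its own ID, its degree and its neighbors' IDs, and then checks whether two of its neighbors are adjacent. This uses dimension $rn+1$. A third layer saves almost a square root.

**Theorem 3.3.** *Let $n\ge2$ and $s=\lceil\sqrt{n\ln n}\rceil$. There is a three-layer forwarding network of hidden dimension $r(2s+1)+1$ that is an exact solution for size $n$.*

The proof arranges that adjacent nodes of high degree store a common ID. A node is then identified by the exact ID of one of its neighbors together with a rounding of its own ID. All the roundings fit in a single integer.

**Theorem 3.4.** *For $n\ge2$, there are forwarding networks that are exact solutions for size $n$ with either of the following sets of parameters:*

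1. *depth $7\lfloor\log_2 n\rfloor+4$ and hidden dimension $2r+1$;*
2. *depth $7j+4$ and hidden dimension $r(2s+2)+1$, where $j\ge0$ is any integer and $s=\lceil\sqrt{2^{-j}n\ln n}\rceil$.*

Here the network runs color refinement on rounded IDs. In each layer, a node tests one apparent triangle by forwarding one exact ID. If the triangle is false, the test reveals a finer scale of rounding, and the node's color class shrinks by half. This can happen at most $\log_2 n$ times.

## 4 Limits of invariance to IDs

Suppose IDs are drawn independently from a density that is positive on $\Omega$. The ICON regularizer is the mean squared difference between the final representations under two draws. Its expectation vanishes exactly when those representations are almost surely constant. A network with zero expected regularizer on all graphs with at most $n$ nodes, followed by any classifier that is correct on them, is therefore a weak solution.

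**Theorem 4.1.** *Let $L\ge2$. If a piecewise smooth $L$-layer network of hidden dimension $w$ is a weak solution for size $n$, then*

$$n<12\,(4L^2w)^{L-1}.$$

*In particular, $w>n/192$ for two layers and $w>\sqrt n/125$ for three.*

The proof starts from a graph with many triangles. Just before the computations at the corners of a triangle become dependent, we pass to a cover in which that triangle is a hexagon. A rank count shows that some triangle survives all layers. It can then be opened without changing the output.

Thus Theorem 3.3 is optimal up to a factor $O(\sqrt{\log n})$ for fixed $r$. The exponent in Theorem 4.1 decays with depth, because its graphs branch at every step. For forwarding networks we obtain an exponent that does not decay.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. If a forwarding network with $L\ge2$ layers and hidden dimension $w$ is a weak solution for size $n$, then*

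$$n<C^L\,\big(w\log_2(2w)\big)^3.$$

The hard graphs are now periodic along a line. Ramsey's theorem forces nodes to forward IDs from a small set of relative positions. Each layer then costs the adversary only one double cover.

**Corollary 4.3.** *Fix $r$ and $\varepsilon>0$. For $2r+1\le w\le n^{1/3-\varepsilon}$, the least depth of a forwarding solution for size $n$, exact or weak, is $\Theta(\log n)$. For constant $w\ge 2r+1$, the least depth of a piecewise smooth solution is between $\Omega(\log n/\log\log n)$ and $O(\log n)$.*

This follows directly from Theorems 3.4, 4.1 and 4.2. The lower bounds concern a regularizer that is exactly zero. If a positive error probability is allowed, one can round the IDs on a fixed fine grid and run the two-layer algorithm in one integer coordinate.

## 5 Conclusions

For piecewise smooth networks with unrestricted aggregation and precision, the hidden dimension of three-layer invariant triangle detection can be lowered from $n$ to about $\sqrt n$, and no further. Logarithmic depth lowers it to a constant. For forwarding networks, every sublogarithmic depth still needs polynomial dimension. Appendix B lists the remaining gaps.

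## A Proofs

### A.1 Conventions for the constructions

For $x\in\mathbb R^r$ and an integer $p\ge0$, let $[x]_p=\lfloor2^px\rfloor\in\mathbb Z^r$. For a finite set $T\subset\mathbb R^r$, let $\operatorname{res}(T)$ be the least $p$ for which $x\mapsto[x]_p$ is injective on $T$. The map remains injective for every larger $p$.

A hidden representation consists of several slots for IDs and one natural number. The number encodes all discrete data, including which slots are in use.

Each layer below is computed by a procedure that first sorts the neighboring representations, which makes it symmetric. It accesses its input only by comparing coordinates with each other and with rationals. It outputs integers and copies of inputs, and it halts on every input, returning zeros on malformed ones. There are countably many finite runs. The inputs following one run are described by finitely many linear inequalities, so they form a countable union of closed sets. Hence the layer is forwarding.

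### A.2 Proof of Theorem 3.3

Call a node *heavy* if its degree is at least $s$.

**Layer 1.** Node $v$ stores $I_v$, the set $X(v)$ of the $\min(s,\deg v)$ lexicographically first IDs of its neighbors, and

$$p_v=\operatorname{res}\{I_u:u\in N(v)\}.$$

**Layer 2.** Node $v$ forms $U(v)=\bigcup_{u\in N(v)}X(u)$. Since $|U(v)|\le n$, we have

$$|U(v)|\le s^2/\ln n. \tag{1}$$

Under (1), some list $Y(v)$ of at most $s$ elements of $U(v)$ meets $X(u)$ for every heavy neighbor $u$. Indeed, $s$ independent uniform elements miss a given such set with probability at most $\exp(-s^2/|U(v)|)\le1/n$, and $v$ has fewer than $n$ neighbors.

Node $v$ takes the first such list. It stores $I_v$, $X(v)$, $Y(v)$, the number $q_v=\max_{u\in N(v)}p_u$ (zero if $v$ is isolated), and the discrete set

$$\Lambda(v)=\{(i,[I_u]_{q_v}):u\in N(v),\ Y(v)_i\in X(u)\}.$$

This takes $2s+1$ slots and one natural number.

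**Layer 3.** Node $a$ outputs $1$ exactly when some ordered pair $(b,c)$ of distinct neighbors satisfies one of the following:

1. $I_b\in X(c)$;
2. $q_b\ge q_c$, and for some $i$ we have $Y(b)_i\in X(c)$ and $(i,[I_c]_{q_b})\in\Lambda(b)$.

**Correctness.** Condition 1 implies that $bc$ is an edge. Suppose condition 2 holds, and write $Y(b)_i=I_z$. Then $b$ has a neighbor $c'$ with $I_z\in X(c')$ and $[I_{c'}]_{q_b}=[I_c]_{q_b}$. Both $c$ and $c'$ are neighbors of $z$, and $p_z\le q_c\le q_b$. Thus $c=c'$, and again $bc$ is an edge.

Conversely, let $abc$ be a triangle. If $b$ or $c$ is not heavy, condition 1 holds for one ordering. Otherwise order them so that $q_b\ge q_c$. The list $Y(b)$ meets $X(c)$, so condition 2 holds. ∎

### A.3 Proof of Theorem 3.4

**The update rule.** Every node keeps its own ID and has one further slot, called its *probe*. Node $v$ *sees* an ID in layer $t$ if that ID is stored in $h_u^{(t-1)}$ for some $u\in N[v]$. Let $Z_v^t$ be the set of these IDs. Starting from $\rho_v^0=0$ and a common color $C_v^0$, put

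$$\rho_v^t=\max\Big(\operatorname{res}(Z_v^t),\ \max_{u\in N[v]}\rho_u^{t-1}\Big),$$

$$C_v^t=\Big(\rho_v^t,\ [I_v]_{\rho_v^t},\ C_v^{t-1},\ \{\!\{C_u^{t-1}:u\in N(v)\}\!\}\Big).$$

Colors are discrete data, and each coloring refines the previous one.

Node $a$ is *suspicious in layer* $t\ge2$ if it has neighbors $b,c$ such that $b$ has a neighbor $c'$ with $C_{c'}^{t-2}=C_c^{t-2}$. It can test this from $C_b^{t-1}$ and $C_c^{t-1}$. If it is suspicious, it takes the first such pair $(b,c)$ and stores $I_c$ as its probe in $h_a^{(t)}$.

A node in a triangle is always suspicious. A node that is suspicious in layer $t$ is suspicious in all layers $2,\dots,t$. For the analysis we let the rule run indefinitely.

**Class sizes.** We use two facts.

(i) *If $b$ sees $I_x\ne I_y$ in layer $t$, and $x$ is within distance $d$ of $b$, then $C_x^{t+d}\ne C_y^{t+d}$.* Indeed, $\rho_x^{t+d}\ge\rho_b^t$. Equal colors would give equal roundings at a precision that separates the two IDs.

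In particular, distinct nodes with a common neighbor have different colors from time $2$ on. Let $m_t(v)\ge1$ be the number of nodes whose color at time $t$ is $C_v^t$.

(ii) *For $t\ge1$ and $u\in N[v]$, we have $m_{t+1}(v)\le m_t(u)$.* For $u=v$ this is refinement. Otherwise, every node of color $C_v^{t+1}$ has a neighbor of color $C_u^t$, and no two such nodes share a neighbor.

Suppose $a$ lies in no triangle but is suspicious in layer $t\ge4$. Let $b,c,c'$ be witnesses for the pair it selects. Then $c\ne c'$. In layer $t+1$, node $b$ sees $I_{c'}$, and it sees $I_c$ in the probe of $a$. By (i), $c$ and $c'$ have different colors at time $t+2$. They had the same color at time $t-2$, so

$$m_{t+2}(c)+m_{t+2}(c')\le m_{t-2}(c)\le m_{t-3}(a).$$

Both nodes are within distance $2$ of $a$. By (ii), $m_{t+4}(a)$ is at most each term on the left. Therefore

$$m_{t+4}(a)\le\tfrac12\,m_{t-3}(a). \tag{2}$$

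**Part 1.** Let $j=\lfloor\log_2n\rfloor$. Each node outputs whether it is suspicious in layer $7j+4$. If a node in no triangle output $1$, then (2) for $t=4,11,\dots,7j+4$ would give $m_{7j+8}(a)\le n/2^{j+1}<1$. This is impossible.

**Part 2.** Run the network of Section A.2 in parallel, with the new value of $s$. The IDs it stores also count as seen. A node for which (1) fails *gives up* and leaves $Y(v)$ and $\Lambda(v)$ empty. The total is $2s+2$ slots and one natural number.

If no neighbor of $a$ gives up, the verdict of Section A.2 is correct at $a$, and $a$ keeps it for its output. Otherwise $a$ outputs whether it is suspicious in layer $7j+4$.

In the second case, let $v$ be a neighbor that gave up. In layer 2 it sees more than $s^2/\ln n$ IDs of nodes within distance $2$. By (i), these nodes have distinct colors at time $4$. One of them, $z$, therefore satisfies

$$m_4(z)<n\ln n/s^2\le2^j.$$

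By (ii), $m_8(a)<2^j$. If $a$ lies in no triangle and outputs $1$, then $j$ applications of (2), for $t=11,\dots,7j+4$, give $m_{7j+8}(a)<1$. This is again impossible. ∎

### A.4 Tools for the lower bounds

Fix a piecewise smooth network. An assignment $I\in\Omega^V$ is *regular* if it has a neighborhood on which two conditions hold:

- The input of each layer at each node stays in one piece. All representations are then $C^1$ functions of the IDs.
- Every submatrix of the joint Jacobian of all representations has constant rank.

**Lemma A.1.** *Regular assignments form a dense open subset of $\Omega^V$.*

*Proof.* Openness is clear. Start with any nonempty open set, and process the layers in order, one node at a time. The current input is continuous, so the preimages of the pieces form a countable cover by relatively closed sets. By Baire's theorem one of them has interior, and we restrict to that interior. Finally, for each submatrix in turn, restrict to the nonempty open set where its rank is largest. ∎

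A *cover* $\pi:\tilde G\to G$ is a graph map that is bijective on each neighborhood and has finite nonempty fibers of equal size. By induction on the layers,

$$h^{(t)}_{\tilde v}(I\circ\pi)=h^{(t)}_{\pi(\tilde v)}(I).$$

The lifted assignment $I\circ\pi$ has repeated IDs, but the network is still defined there.

**Lemma A.2.** *Let $\tilde G$ cover $G$ and have at most $n$ nodes. Suppose $v=\pi(\tilde v)$ lies in a triangle and $\tilde v$ does not. If $h_v^{(L)}$ is continuous near some $I\in\Omega^V$, and $h_{\tilde v}^{(L)}$ is continuous near $I\circ\pi$, then the network is not a weak solution for size $n$.*

*Proof.* A function that is constant almost everywhere takes that constant value at every point of continuity. The two constants would therefore be equal. ∎

### A.5 Proof of Theorem 4.1

**The graphs.** A *local cactus* is a graph whose edges are partitioned into *blocks*, each a subgraph of a triangle or hexagon, such that the node–block incidence graph has girth greater than $10L$. Every triangle of such a graph is a block.

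For a triangle $B$ and $b\in B$, the *branch* $D(b,B)$ consists of the nodes reachable from $b$ through at most $L$ blocks other than $B$. It includes $b$. By the girth condition, the three branches of $B$ are disjoint.

Every finite graph has covers of arbitrarily large girth. To see this, index the sheets by $\mathbb F_2^E$ and let edge $e$ flip coordinate $e$. A cycle in this cover projects to a non-backtracking closed walk that uses each edge an even number of times. The girth therefore at least doubles, and we can iterate. A cover of an incidence graph gives a cover of the underlying graph, by placing a copy of the corresponding block at each block vertex.

**Histories.** Fix a local cactus $G$ and a regular assignment $I$. The *history* of $v$ is $\Pi_v^t=(h_v^{(0)},\dots,h_v^{(t)})$. By the constant rank theorem, it maps a small neighborhood of $I$ onto a $C^1$ manifold $M_v^t$. Let $T_v^t$ be the tangent space at $\Pi_v^t(I)$. All maps and manifolds below are considered only near the base points given by $I$. Histories are truncated where needed.

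A triangle $\{a,b,c\}$ is *quiet at time $t$* if the derivative of $(\Pi_a^t,\Pi_b^t,\Pi_c^t)$ at $I$ maps onto $T_a^t\times T_b^t\times T_c^t$. It is then quiet at all earlier times. Every triangle is quiet at time $0$.

For $B=\{a,b,c\}$, let $R_b^s(y;\alpha,\gamma)$ be the history of $b$ after $s$ layers when $D(b,B)$ has IDs $y$ and the representations of $a,c$ at times below $s$ are overwritten by $\alpha,\gamma$. The history $R_b^s$ extends $R_b^{s-1}$, and every assignment $J$ satisfies

$$\Pi_b^s(J)=R_b^s\big(J|_{D(b,B)};\Pi_a^{s-1}(J),\Pi_c^{s-1}(J)\big). \tag{3}$$

For $s=0$ the last two arguments are absent. Define $R_a^s$ and $R_c^s$ in the same way.

**Lemma A.3 (Control).** *Let $1\le t\le L$, and let $B$ be quiet at time $t-1$. The following hold for $b$, and likewise for $a$ and $c$.*

1. *For $s\le t$, the map $R_b^s$, restricted to $\alpha\in M_a^{s-1}$ and $\gamma\in M_c^{s-1}$, is $C^1$ with values in $M_b^s$.*
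2. *For $s<t$, there is a $C^1$ map $\sigma_b^s$ on $M_a^s\times M_b^s\times M_c^s$, sending the base point to $I|_{D(b,B)}$, such that $R_b^s(\sigma_b^s(\alpha,\beta,\gamma);\alpha,\gamma)=\beta$.*

*Proof.* We use induction on $s$, for all three nodes together. Both statements are clear for $s=0$.

Given $(y,\alpha,\gamma)$, put $\beta=R_b^{s-1}(y;\alpha,\gamma)\in M_b^{s-1}$. Define an assignment $J$ as follows. The branch of $b$ gets $y$. The branches of $a$ and $c$ get $\sigma_a^{s-1}(\alpha,\beta,\gamma)$ and $\sigma_c^{s-1}(\alpha,\beta,\gamma)$. Other nodes keep their IDs from $I$.

By (3) and induction on time, the histories of $a,b,c$ under $J$ up to time $s-1$ are $\alpha,\beta,\gamma$. Hence $R_b^s(y;\alpha,\gamma)=\Pi_b^s(J)$. Since $J$ is a $C^1$ function of $(y,\alpha,\gamma)$, statement 1 follows.

Now let $s<t$ and $\kappa\in T_b^s$. Quietness gives a direction in which $\Pi_b^s$ has derivative $\kappa$ while $\Pi_a^s$ and $\Pi_c^s$ have derivative zero. Differentiating (3) shows that $\kappa$ is in the image of $\partial_yR_b^s$. Thus $\partial_yR_b^s$ is onto $T_b^s$, and the implicit function theorem gives statement 2. ∎

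**Lemma A.4 (Counting).** *For $1\le t<L$, at most $tw|V|$ triangles are quiet at time $t-1$ but not at time $t$.*

*Proof.* Say that $b$ *leaks* a triangle $B\ni b$ if the derivative of $\Pi_b^t$, restricted to directions supported on $D(b,B)$, is not onto $T_b^t$. In that case the row space of the Jacobian of $\Pi_b^t$ contains a nonzero vector vanishing on $D(b,B)$. This vector is supported on the other two branches of $B$.

For different triangles at $b$, these supports are disjoint and avoid $b$. The vectors are therefore linearly independent, together with the $r$ rows belonging to $I_b$. The Jacobian has $r+tw$ rows, so $b$ leaks at most $tw$ triangles.

It remains to show that a triangle that is quiet at time $t-1$, and is not leaked, is quiet at time $t$. Let $K_b$ be the kernel of the truncation $T_b^t\to T_b^{t-1}$, and take $\kappa\in K_b$. Choose a direction supported on $D(b,B)$ in which $\Pi_b^t$ has derivative $\kappa$. In this direction $\Pi_b^{t-1}$ has derivative zero.

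By Lemma A.3 we may differentiate (3) for $a$ and $c$ at times $0,\dots,t$. Inductively, their histories have derivative zero in this direction. By symmetry, the image of the joint derivative at time $t$ contains $K_a\times K_b\times K_c$. It also projects onto $T_a^{t-1}\times T_b^{t-1}\times T_c^{t-1}$, so it is the whole product. ∎

**Lemma A.5 (Opening).** *Let $1\le t\le L$, and let $\mathcal B$ be a set of triangles that are quiet at time $t-1$. Let $\pi:\tilde G\to G$ be a cover in which each block outside $\mathcal B$ lifts to disjoint copies of itself. For every $\tilde v$ over $v$ and every $s\le t$, the history $\Pi_{\tilde v}^s$ is $C^1$ near $I\circ\pi$ and takes values in $M_v^s$.*

*Proof.* We use induction on $s$. The case $s=0$ is clear. It suffices to construct a $C^1$ map $\varphi$, from assignments on $\tilde G$ to assignments on $G$, with $\varphi(I\circ\pi)=I$ and $\Pi_{\tilde v}^s=\Pi_v^s\circ\varphi$.

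The incidence graph of $G$ is a tree within $2L$ blocks of $v$. The *depth* of a node is the number of blocks on its path from $v$. Let $Q$ consist of the nodes of depth at most $s$ whose paths avoid $\mathcal B$. Following copies of blocks from $\tilde v$ gives a lift $\tilde u$ of each $u\in Q$.

Given $J$ near $I\circ\pi$, define $\varphi(J)$ as follows.

- Each $u\in Q$ gets $J_{\tilde u}$.
- Let $B=\{u,b,c\}\in\mathcal B$, where $u\in Q$ has depth below $s$. Let $\tilde b,\tilde c$ be the neighbors of $\tilde u$ over $b,c$. The branches of $b$ and $c$ get the values of $\sigma_b^{s-1}$ and $\sigma_c^{s-1}$ at $(\Pi_{\tilde u}^{s-1}(J),\Pi_{\tilde b}^{s-1}(J),\Pi_{\tilde c}^{s-1}(J))$.
- All other nodes keep their IDs from $I$.

These branches are disjoint from each other and from $Q$. By the induction hypothesis and Lemma A.3, $\varphi$ is well defined, is $C^1$, and sends $I\circ\pi$ to $I$.

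Let $z$ be a node of $Q$ or one of the nodes $b,c$ above, and let $i$ be its depth. We show by induction on $j$ that

$$\Pi_z^j(\varphi(J))=\Pi_{\tilde z}^j(J)\qquad\text{for } j\le s-i.$$

For $j=0$ this holds by construction. If $j\ge1$ and $z\in Q$, the neighbors of $z$ have depth at most $i+1$, and their chosen lifts are exactly the neighbors of $\tilde z$. The layer therefore has the same input at both nodes. If $z=b$, the histories of $u$ and $c$ agree with those of their lifts up to time $j-1$. The claim then follows from (3) and the defining property of $\sigma_b^{s-1}$. The case $z=c$ is the same.

Taking $z=v$ and $j=s$ completes the proof. ∎

**Lemma A.6 (One step).** *Suppose all blocks of $G$ are triangles or hexagons, and let $1\le t<L$. Suppose the triangles in $\mathcal B$ are quiet at time $t-1$, and all others are quiet at time $t$. Then $G$ has a cover that is a local cactus of the same kind, whose triangles are exactly the lifts of those outside $\mathcal B$. At some regular assignment, all of them are quiet at time $t$.*

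*Proof.* Take the double cover in which one edge of each triangle of $\mathcal B$ changes sheets. These triangles become hexagons, which we take as blocks, and all other blocks are duplicated. Pass to a further cover to restore the incidence girth.

Consider a lifted triangle. By Lemma A.5, its joint history is $C^1$ near $I\circ\pi$ and takes values in $M_a^t\times M_b^t\times M_c^t$. Its composition with $J\mapsto J\circ\pi$ is the original joint history, which is a submersion onto this product. It is therefore a submersion at $I\circ\pi$ and at all nearby points. By Lemma A.1, we can choose a regular assignment close enough for all the lifted triangles. ∎

**Completing the proof.** Put $k=2L^2w$. A high-girth cover of the incidence graph $K_{3,k}$ gives a local cactus in which every block is a triangle and every node lies in $k$ blocks. Its degree is $\Delta=4L^2w$, and the ratio of triangles to nodes is $k/3$. Choose a regular assignment.

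For $t=1,\dots,L-1$, apply Lemma A.6 to the triangles that are not quiet at time $t$. By Lemma A.4, step $t$ lowers the ratio by at most $tw$. Since $L(L-1)w/2<k/3$, some triangle remains.

Apply Lemma A.6 once more with $t=L-1$, opening all triangles but one. The triangles of the resulting cover are node-disjoint and quiet at time $L-1$. Fix one of them, $B=\{a,b,c\}$.

Let $P$ be the subgraph induced by the nodes within distance $L-1$ of $B$. It is a local cactus with at most $6\Delta^{L-1}$ nodes. The histories of $a,b,c$ up to time $L-1$ are the same functions as before. Hence $B$ is quiet at time $L-1$ at a nearby regular assignment of $P$.

Let $\tilde P$ be the double cover in which only the edge $bc$ changes sheets. The lifts of $a$ lie in no triangle. By Lemma A.5 with $t=L$, their outputs are continuous near the lifted assignment. Since $\tilde P$ has at most $12\Delta^{L-1}$ nodes, Lemma A.2 proves the theorem. ∎

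### A.6 Proof of Theorem 4.2

Put $m=2^Lw$, $k=64m\lceil\log_2m\rceil$ and $M=1000k^3$. For integers $a_i,b_i\in[1,M]$, where $1\le i\le k$, let

$$S_i=\{\pm a_i,\ \pm b_i,\ \pm(a_i+b_i)\},\qquad S=\bigcup_iS_i.$$

A set $A\subset\mathbb Z$ *hits* class $i$ if $s+A$ meets $s'+A$ for some $s\in S_i$ and some $s'\in S\cup\{0\}$ with $s'\ne s$.

**Lemma A.7.** *The integers $a_i,b_i$ can be chosen so that:*

1. *the $6k$ listed numbers are distinct, and any three of them that sum to zero, with repetition allowed, are $a_i,b_i,-(a_i+b_i)$ or their negatives;*
2. *no set $A\subseteq[-2LM,2LM]$ of at most $m$ integers hits every class.*

*Proof.* Choose the integers independently and uniformly, and regard the listed numbers as linear forms in them. A nonconstant affine form takes a given value with probability at most $1/M$. The only triples of forms that sum identically to zero are those in statement 1. That statement therefore fails with probability at most $((6k)^2+(6k)^3)/M<1/2$.

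Fix $A$. Say that class $i$ is *hit from below* if the form $s'$ can be taken from $\{0\}\cup S_1\cup\dots\cup S_i$. Conditioned on the earlier classes, this has probability at most

$$6(6k+1)m^2/M<1/16.$$

The probability that at least $k/2$ classes are hit from below is thus at most $2^k16^{-k/2}=2^{-k}$. The same holds with the order of the classes reversed. If all classes are hit, one of these two events occurs.

There are at most $(4LM+2)^m\le(2^{12}k^4)^m$ sets $A$. Our choice of $k$ satisfies $k\ge m(12+4\log_2k)+2$, so statement 2 fails with probability at most $1/2$. ∎

**Periodic graphs.** Given $\epsilon_1,\dots,\epsilon_k\in\mathbb F_2^q$, form a graph $H$ on $\mathbb Z\times\mathbb F_2^q$. For every $i$, join $(p,e)$ to

$$(p+a_i,e),\qquad(p+b_i,e),\qquad(p+a_i+b_i,e+\epsilon_i).$$

We call $p$ the *position* of the node. Only finite portions of $H$ will be used.

Class $i$ is *closed* if $\epsilon_i=0$. If some class is closed, every node lies in a triangle. If none is closed, $H$ has no triangle, by Lemma A.7.

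To *open* a set of closed classes, append a coordinate to each $\epsilon_i$, equal to $1$ for these classes and $0$ for the others. This gives a double cover $\tilde H$. Its two *sheets* are the values of the new coordinate.

The *$j$-window* of a node is the interval of positions within $2jM$ of it. The representation $h_v^{(j)}$ is determined by the subgraph and the IDs on this window. Near a regular assignment, each coordinate of $h_v^{(j)}$ is constant or is a coordinate of one node's ID, because the network is forwarding. We call such a node a *source*. Its position minus that of $v$ is its *offset*.

**Pools.** A *pool* is a finite sequence of elements of $\Omega^{\mathbb F_2^q}$. Each element supplies the IDs for one position. A *placement* on an interval assigns a subsequence of the pool, in order, to its positions.

The pool is *regular* if every placement on a $j$-window, for $j\le L$, is regular for the subgraph on that window. Up to translation there are finitely many placements. By Lemma A.1, regular pools are therefore dense.

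We say that *stage $t$ holds* if, for every $N$, there are a graph $H$ with $q=t-1$, a regular pool of length $N$, and a set of integers $A\subseteq[-2LM,2LM]$ such that:

- $0\in A$ and $|A|\le2^{t-1}w$;
- for $j<t$, under every placement on the $j$-window of any node $v$, all offsets of sources of $h_v^{(j)}$ lie in $A$;
- the closed classes are exactly those not hit by $A$.

Stage 1 holds with $A=\{0\}$ and all classes closed.

**Lemma A.8.** *At stage $t\le L$, open any set of closed classes. Let $j\le t$, let $\tilde v$ lie over $v$, and fix a placement on the $j$-window of $v$. Near the lifted placement, $h_{\tilde v}^{(j)}$ is given by the local formula for $h_v^{(j)}$, with each source replaced by one of its lifts. If $j<t$, these lifts are on the sheet of $\tilde v$.*

*Proof.* We use induction on $j$. The case $j=0$ is clear. Let $p$ be the position of $v$. The input of layer $j$ at $\tilde v$ consists of representations at time $j-1<t$. By induction, each has its sources on its own sheet.

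A neighbor on the opposite sheet has position $p+s$, where $s\in S_i$ for a newly opened class $i$. Its sources have positions in $p+s+A$. Since $A$ does not hit $i$, no other representation in the input has a source at any of these positions. All remaining representations use the sheet of $\tilde v$. Thus each source of the input at $v$ occurs in the input at $\tilde v$ through exactly one of its lifts.

Given IDs near the lifted placement, assign to each source the ID of that lift, and leave the other IDs as in the placement. This is an assignment near the original placement, under which $v$ has the same input as $\tilde v$. The first statement follows.

If $j<t$, the sources of $h_v^{(j)}$ have positions in $p+A$. This set is disjoint from every set $p+s+A$ above, so none of these sources comes from the opposite sheet. ∎

**From stage $t<L$ to stage $t+1$.** Take a very long pool at stage $t$. Place each subsequence of length $4tM+1$ on $[-2tM,2tM]$. Color it by the set of offsets of all sources of $h^{(t)}$ at the $2^{t-1}$ nodes of position $0$.

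The number of colors is bounded independently of the pool. By Ramsey's theorem, there is a subpool of length $N$ all of whose such subsequences have the same color $A'$. We have $|A'|\le2^{t-1}w$. By translation invariance, $A\cup A'$ contains all offsets at times up to $t$, at every node and under every placement from this subpool.

Open the closed classes that are hit by $A\cup A'$, and lift the subpool to $\tilde H$. By Lemma A.8, all offsets at times up to $t$ remain in $A\cup A'$ for every sufficiently close pool. Choose such a pool that is regular. This establishes stage $t+1$, with the set $A\cup A'$.

**Completing the proof.** At stage $L$ we have $|A|\le m$, so some class is closed by Lemma A.7. Let $G$ be the subgraph of $H$ on the positions $[-2LM,2LM]$, with any placement. A node $v$ at position $0$ lies in a triangle of $G$, and its output is continuous near this placement.

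Now open all closed classes. The resulting double cover of $G$ has no triangle. By Lemma A.8, the output at a lift of $v$ is continuous near the lifted placement. The cover has

$$2^L(4LM+1)=O\big(16^L\,L\,w^3(L+\log_2w)^3\big)\le C^L\big(w\log_2(2w)\big)^3$$

nodes, for an absolute constant $C$. Lemma A.2 proves the theorem. ∎

## B Future work

We have not determined the optimal exponent at a fixed depth $L\ge4$. For forwarding networks it lies between $1/3$ and $1/2$. For general piecewise smooth networks our lower bound is only $1/(L-1)$. Extending Theorem 4.2 to them would require controlling algebraic identities between sums of IDs, and would remove the factor $\log\log n$ from Corollary 4.3.

Our constructions use unbounded rounding and unrestricted aggregation. We do not know whether the same bounds can be reached with finitely many pieces, or with sum aggregation whose messages are as short as the hidden representations. Theorem 4.1 applies in both settings.
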